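\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{a4wide}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf About the optimal disturbance gain of a time-headway vehicle chain with bounded local controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the $(L_2,\ell_2)$ gain from disturbances to spacing errors must grow in a chain of $N+1$ double-integrator vehicles with constant time headway. The controllers are linear time-invariant feedbacks of the spacing errors, with DC gain at most $\kappa$. Previous work has shown that predecessor following cannot keep this gain bounded, through an argument that yields the rate $\sqrt N$, and has traced the failure to the leader. We allow bidirectional controllers that depend on the vehicle and on $N$, and we let the leader use feedback too. If each vehicle uses at most $r\le N$ spacing errors on each side, we prove that the infimal gain has order $(N/r)^{1/3}/\kappa$, for every positive headway. For nearest-neighbor coupling it equals $\big(\tfrac{2}{\sqrt3}(N/\pi)^{1/3}+O(1)\big)/\kappa$. The upper bounds use proportional derivative (PD) controllers whose derivative gain may grow with $N$. We also give a nearest-neighbor PD controller that reaches the order $N^{1/3}$ with all its coefficients bounded independently of $N$.
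\end{abstract}

\section{Introduction}

Automated vehicles can use a road more efficiently by travelling in closely spaced platoons. For long platoons, one wants the effect of disturbances on the spacings to admit a bound that does not depend on the number of vehicles. This is called string stability \cite{Swaroop}. Its $(L_2,\ell_2)$ version compares the total energy of the spacing errors with the total energy of the disturbances, which may act on all the vehicles.

With a constant desired spacing, negative results are known for predecessor following \cite{Seiler}, for symmetric bidirectional coupling \cite{BH}, and for general homogeneous local controllers in discrete time \cite{FSgen}. Asymmetric or vehicle-dependent gains can improve several scalings in that setting \cite{BMH,Herman,Pates}. A standard remedy is to let the desired spacing grow with velocity. A large enough \emph{time headway} indeed prevents a single disturbance from being amplified \cite{Klinge}. Middleton and Braslavsky \cite{MB} give lower bounds for heterogeneous controllers with limited range in both directions, but these concern amplification of a single disturbance, so they do not rule out string stability at large headway.

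The closest work is by Farnam and Sarlette \cite{FS}. For identical controllers reacting to the spacing error in front, they show that no time headway gives $(L_2,\ell_2)$ string stability when the DC gain is finite. Their proof yields a growth of order at least $\sqrt N$. They also show that a PD controller suffices if the leader is undisturbed, and they conclude that the leader is the main difficulty. Their companion paper \cite{FSuni} recovers string stability with integral action, and lists bidirectional controllers with bounded DC gain as future work. It is thus natural to ask how much can be gained by letting the vehicles, and in particular the leader, also react to what happens behind them.

We answer this question for linear time-invariant feedback of the spacing errors with bounded DC gain and range $r$. The negative result is that the gain always grows at least like $(N/r)^{1/3}$. The positive result is that this rate is attained. For $r=1$ and every $N\ge2$, the infimal gain $\gamma_1^*(N)$ at DC gain at most $\kappa$ satisfies
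\begin{equation}\label{eq:main}
\frac{2}{\sqrt3}\Big(\frac N\pi\Big)^{1/3}-3\;\le\;\kappa\,\gamma_1^*(N)\;\le\;\frac{2}{\sqrt3}\Big(\frac N\pi\Big)^{1/3}+1 .
\end{equation}
To our knowledge, neither the exponent nor the constant has appeared before.

The underlying reason is that $N+1$ vehicles share only $N$ spacing errors. Some weighted sum of the control forces therefore vanishes in every steady state, and the vehicles carrying these weights act together as a leader. Spreading the weights over $n$ vehicles lowers the cost $\sqrt N$ to $\sqrt{N/n}$, but holding such a group together costs $n/r$. The same counting produces the zero modes of isostatic lattices in Kane and Lubensky \cite{KL}, and the principle that a well-conditioned band matrix has localized responses is classical \cite{Demko}. Our contribution is to turn these ideas into a limit on disturbance rejection, to solve the resulting extremal problem, and to construct stabilizing controllers that match it.

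Section \ref{sec:setting} specifies the model and the controllers. Section \ref{sec:neg} proves the lower bounds and Section \ref{sec:pos} gives the matching designs. Section \ref{sec:ex} evaluates the bounds for a few chain lengths.

\section{Problem Setting}\label{sec:setting}

\subsection{Model of the chain}

The vehicles $i=0,1,\dots,N$ have positions $x_i$ and accelerations
$$a_i=\ddot x_i=u_i+d_i ,$$
with control $u_i$ and disturbance $d_i$. We fix a time headway $h>0$. After absorbing the standstill distance into the positions, the spacing errors are
$$e_l=x_{l-1}-x_l-h\dot x_l ,\qquad l=1,\dots,N .$$
Define the $N\times(N+1)$ matrices $D$ and $J$ by $(Dx)_l=x_{l-1}-x_l$ and $(Jx)_l=x_l$. In the Laplace domain,
\begin{equation}\label{eq:plant}
s^2e=B(s)\,a,\qquad B(s)=D-hsJ .
\end{equation}
We write $D_n,J_n$ for the same matrices with $n$ in place of $N$. Throughout, $\Vert\cdot\Vert$ is the Euclidean norm or the induced matrix norm, $\one$ is the all-ones vector, and $j=\sqrt{-1}$.

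\subsection{Controllers and string stability criterion}

We consider controllers
\begin{equation}\label{eq:ctrl}
u=K(s)\,e ,
\end{equation}
where $K(s)$ is a real rational $(N+1)\times N$ matrix without a pole at $s=0$. It has \emph{range $r$} if $u_i$ depends only on $e_{i-r+1},\dots,e_{i+r}$. Its \emph{DC gain} is $\Vert K_0\Vert$, where $K_0=K(0)$ has entries $K_{il}$. If all these entries are at most $k$ in modulus, the DC gain is at most $2rk$. The controller may depend arbitrarily on the vehicle and on $N$. As in \cite{FS}, derivative terms $\dot e_l$ are allowed. The setting of \cite{FS} is the special case where $u_0=0$ and every other $u_i$ is the same function of $e_i$ alone. Under \eqref{eq:ctrl}, no vehicle has a speed set-point, so the velocity of the platoon remains free.

The transfer matrix from $d$ to $e$ is
$$G(s)=\big(s^2I-B(s)K(s)\big)^{-1}B(s).$$
We call $K$ \emph{stabilizing} if $G$ exists and is proper and stable. Our PD designs satisfy more: $\det(s^2I-BK)$ is Hurwitz and of full degree $2N$. The loop is then well posed, and only the motion of the whole formation at constant speed is undamped.
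\vspace{2mm}

\noindent\textbf{Definition ($(L_2,\ell_2)$ gain):} \emph{The gain of a stabilizing controller is $\gamma=\sup_\omega\Vert G(j\omega)\Vert$. It is the least constant with $\sum_l\int e_l^2\,dt\le\gamma^2\sum_i\int d_i^2\,dt$ for zero initial conditions. Given $\kappa>0$, we let $\gamma_r^*(N)$ be the infimum of $\gamma$ over the stabilizing controllers \eqref{eq:ctrl} of range $r$ and DC gain at most $\kappa$.}
\vspace{2mm}

The chain is $(L_2,\ell_2)$ string stable when $\gamma$ is bounded uniformly in $N$. We abbreviate $\Gamma=\kappa\gamma$.

\subsection{Steady-state behavior}

\noindent\textbf{Proposition 1:} \emph{Let $K$ be stabilizing with DC gain at most $\kappa$. For each $d\in\mathbb C^{N+1}$ there is a unique pair $(e,\alpha)\in\mathbb C^N\times\mathbb C$ such that
\begin{equation}\label{eq:static}
K_0e+d=\alpha\one .
\end{equation}
It satisfies $e=G(0)d$, so $\Vert e\Vert\le\gamma\Vert d\Vert$. The kernel of $K_0^T$ is spanned by a real vector $w$ with $w^T\one\ne0$, and $\alpha=w^Td/w^T\one$. Moreover $\Gamma\ge1$.}
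\vspace{2mm}

\noindent\emph{Proof:} Put $e=G(0)d$ and $a=K_0e+d$. At $s=0$, \eqref{eq:plant} gives $Da=0$, so $a$ is a multiple of $\one$. Hence the square matrix $[K_0\;\;\one]$ is onto, and therefore invertible. This gives uniqueness and the claims on $w$. Multiplying \eqref{eq:static} by $w^T$ gives $\alpha$. Finally, for any $e\neq0$, the choice $d=-K_0e$ yields $\Vert e\Vert\le\gamma\kappa\Vert e\Vert$. \hfill$\square$
\vspace{2mm}

The entry $w_i$ thus measures how much vehicle $i$ dictates the common acceleration $\alpha$. When $u_0=0$ we have $w=(1,0,\dots,0)$.

\section{Impossibility of growth slower than $N^{1/3}$ using bounded local controllers}\label{sec:neg}

We proceed in two steps. A short argument gives the order of growth for every range. A finer choice of disturbance then gives the optimal constant for $r=1$.

\subsection{Coupling of arbitrary range}

We use Bernstein's inequality \cite{Zygmund}: if a complex trigonometric polynomial of degree at most $R$ is bounded in modulus by $\kappa$ on the real line, then its derivative is bounded by $R\kappa$.
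\vspace{2mm}

\noindent\textbf{Theorem 1:} \emph{Every stabilizing controller \eqref{eq:ctrl} of range $r$ and DC gain at most $\kappa$ satisfies
\begin{equation}\label{eq:thm1}
N+1\;\le\;(1+\Gamma^2)\big(2+\pi(2r-1)\Gamma\big)\;\le\;4\pi r\,\Gamma^3 .
\end{equation}
In particular, $(L_2,\ell_2)$ string stability is impossible with $r$ and $\kappa$ fixed.}
\vspace{2mm}

\noindent\emph{Proof:} Normalize $\Vert w\Vert=1$. We first show that $w$ must be spread out. Take $d=w$ in \eqref{eq:static}. Then $\alpha=1/w^T\one$. Since $w$ is orthogonal to $K_0e$, we have $(N+1)\alpha^2=1+\Vert K_0e\Vert^2$, hence
\begin{equation}\label{eq:spread}
N+1\le(1+\Gamma^2)\,(w^T\one)^2 .
\end{equation}

We next show that $w$ must be localized. Put $f_i=(i-c)w_i$, with $c\in\mathbb R$ chosen such that $f^T\one=0$. Taking $d=f$ in \eqref{eq:static} and multiplying by $f^T$ gives $\Vert f\Vert^2=-f^TK_0e$. Thus $\Vert f\Vert\le\gamma\Vert K_0^Tf\Vert$. For a real unit vector $\xi$, consider
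$$\vartheta\mapsto\sum_{i,l}w_iK_{il}\,\xi_l\exp\big(j(2i-2l+1)\vartheta\big).$$
By the range condition, this trigonometric polynomial has degree at most $2r-1$. It is bounded by $\kappa$, since the phases can be absorbed into $w$ and $\xi$. Because $K_0^Tw=0$, its derivative at $0$ is $2jf^TK_0\xi$. Bernstein's inequality gives $\Vert K_0^Tf\Vert\le(r-\frac12)\kappa$, so
$$\Vert f\Vert\le\ell:=(r-\tfrac12)\Gamma .$$
As in Carlson's inequality, Cauchy--Schwarz now yields
\begin{equation}\label{eq:loc}
\Big(\sum_i|w_i|\Big)^2\le\Big(1+\frac{\Vert f\Vert^2}{\ell^2}\Big)\sum_{i\in\mathbb Z}\frac1{1+(i-c)^2/\ell^2}\le2(1+\pi\ell).
\end{equation}
Here the sum of a unimodal function was bounded by its maximum plus its integral. Combining \eqref{eq:spread} and \eqref{eq:loc} proves the first inequality of \eqref{eq:thm1}. The second follows from $\Gamma\ge1$. \hfill$\square$
\vspace{2mm}

If $u_0=0$, then \eqref{eq:spread} reads $\Gamma\ge\sqrt N$, which recovers Theorem 2 of \cite{FS}. Any improvement on that rate thus needs feedback on the leader.
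\vspace{2mm}

\noindent\textbf{Remark 1 (more sensors):} With a separate relative velocity measurement, $\gamma$ alone can be kept bounded. For instance, the classical law $u_i=(\dot x_{i-1}-\dot x_i+\lambda e_i)/h$ with $\lambda>0$ gives $\dot e_i=-\lambda e_i-hd_i$, see \cite{Rajamani}. The obstruction then moves to the $(L_2,\ell_2)$ gain $\gamma_a$ from $d$ to $a$.

Since $\dot x_{l-1}-\dot x_l=\dot e_l+ha_l$, feedback of relative velocities and of measured accelerations has the form $u=K(s)e+F(s)a$. Assume that $K$ has range $r$ and DC gain at most $\kappa$, that $F$ has no pole at $0$, and that the maps from $d$ to $e$ and to $a$ are stable. Let $b=(I-F(0))\one$ and $\beta=\max_i|b_i|$. Then
\begin{equation}\label{eq:acc}
N+1\le2\pi r\,\beta^2\kappa\;\gamma\,\gamma_a^2 .
\end{equation}
Indeed, we still have $a=\alpha\one$ at $s=0$, so \eqref{eq:static} becomes $K_0e+d=\alpha b$. Proposition 1 and the proof of \eqref{eq:loc} hold with $b$ in place of $\one$. Taking $d=w$ gives $N+1\le\gamma_a^2(w^Tb)^2$, and \eqref{eq:acc} follows. For fixed $r,\kappa,\beta$, the larger of $\gamma$ and $\gamma_a$ therefore grows at least like $N^{1/3}$.

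\subsection{Nearest-neighbor coupling}

\noindent\textbf{Theorem 2:} \emph{Every stabilizing controller \eqref{eq:ctrl} of range $1$ and DC gain at most $\kappa$ satisfies
\begin{equation}\label{eq:thm2}
N+1\;\le\;\frac{3\sqrt3\,\pi}{8}\,\Gamma^3+\frac{63}4\,\Gamma^2+\frac{21\pi}2 .
\end{equation}
Consequently $\Gamma\ge\frac2{\sqrt3}(N/\pi)^{1/3}-3$.}
\vspace{2mm}

\noindent\emph{Proof:} The idea is to use the cumulative sum of $w$ as a coordinate along the chain. In this coordinate, one complex disturbance profile works against all controllers.

\emph{The disturbance.} Now normalize $w^T\one=2$. The entries of $w$ may have either sign. For $i=0,\dots,N+1$ let
$$\mu_i=-1+\sum_{l<i}w_l,\qquad y_i=\min\big(1,\,\max_{l\le i}\mu_l\big).$$
The sequence $y_i$ is nondecreasing, from $y_0=-1$ to $y_{N+1}=1$. Call vehicle $i$ \emph{active} if $\Delta_i:=y_{i+1}-y_i>0$. In that case $[y_i,y_{i+1}]\subset[\mu_i,\mu_{i+1}]$, so $w_i\ge\Delta_i>0$. On $[-1,1]$ define
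$$\phi(y)=\tfrac12(1-y^2)\big(y-j\sqrt{1-y^2}\big),\qquad\Psi(y)=y+\phi(y).$$
Then $\Psi'(y)=\frac32(1-y^2)+\frac32jy\sqrt{1-y^2}$, and
$$|\phi(y)|=\tfrac12(1-y^2),\qquad|\Psi'(y)|=\tfrac32\sqrt{1-y^2},\qquad\Psi(\pm1)=\pm1 .$$
Take $d_i=(\Psi(y_{i+1})-\Psi(y_i))/w_i$ on active vehicles and $d_i=0$ on the others. Then $w^Td=2$, so $\alpha=1$ in \eqref{eq:static}.

\emph{The resulting forces.} Let $p_i=K_{ii}e_i$ and $q_i=K_{i,i+1}e_{i+1}$, with $p_0=q_N=0$. Put $t_i=|p_i|+|q_i|$. A real bidiagonal matrix can be made entrywise nonnegative by changing the signs of rows and columns. So the matrix $(|K_{il}|)$ also has norm at most $\kappa$, and
\begin{equation}\label{eq:t}
\sum_it_i^2\le\kappa^2\Vert e\Vert^2\le\Gamma^2\sum_i|d_i|^2 .
\end{equation}
Equation \eqref{eq:static} says $p_i+q_i=1-d_i$, whence $t_i\ge|1-d_i|$. The relation $K_0^Tw=0$ gives $w_{l-1}q_{l-1}+w_lp_l=0$. The partial sums of $w_l(d_l-1)=-w_l(p_l+q_l)$ therefore telescope, and we obtain
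\begin{equation}\label{eq:flux}
w_ip_i=\Psi(y_i)-\mu_i,\qquad-w_iq_i=\Psi(y_{i+1})-\mu_{i+1}.
\end{equation}

\emph{A bound for each vehicle.} Let $i$ be active. Let $c_i>0$ be the mean of $\sqrt{1-y^2}$ over $[y_i,y_{i+1}]$, attained at a point $\eta$ of this interval. Put $\lambda_i=c_i^2/w_i$. From the formula for $|\Psi'|$ and from $\Delta_i\le w_i$,
\begin{equation}\label{eq:d}
|d_i|\le\frac{3c_i\Delta_i}{2w_i}=\frac{3\Delta_i\lambda_i}{2c_i},\qquad|d_i|^2\le\frac94\Delta_i\lambda_i .
\end{equation}
Since $|\Psi'|\le\frac32$, the two right-hand sides in \eqref{eq:flux} differ from $\phi(\eta)=\Psi(\eta)-\eta$ by at most $\frac52(\eta-\mu_i)$ and $\frac52(\mu_{i+1}-\eta)$ respectively. Hence $w_it_i\ge2|\phi(\eta)|-\frac52w_i$, that is,
$$t_i\ge\lambda_i-\tfrac52 .$$
Put $\xi_i=\max(\lambda_i-\frac72,0)$, and note that $\Delta_i\xi_i/c_i^2\le\Delta_i/w_i\le1$. There are two cases.
\begin{itemize}
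\item If $\xi_i>0$, then $t_i^2\ge(1+\xi_i)^2\ge1+\Delta_i\xi_i^3/c_i^2$.
\item If $\xi_i=0$, then $t_i^2\ge1-2|d_i|\ge1-\frac{21}2\Delta_i/c_i$ by \eqref{eq:d}.
\end{itemize}
In both cases, \eqref{eq:d} and $\lambda_i\le\xi_i+\frac72$ give
\begin{align*}
1+\Gamma^2|d_i|^2-t_i^2&\le\Delta_i\Big(\frac94\Gamma^2\xi_i-\frac{\xi_i^3}{c_i^2}+\frac{63}8\Gamma^2+\frac{21}{2c_i}\Big)\\
&\le\Delta_i\Big(\frac{3\sqrt3}4\Gamma^3c_i+\frac{63}8\Gamma^2+\frac{21}{2c_i}\Big).
\end{align*}
The second line is the maximum over $\xi_i\ge0$, reached at $\xi_i=\sqrt3\,\Gamma c_i/2$. For an inactive vehicle we have $d_i=0$ and $t_i\ge1$, so the left-hand side is at most $0$.

\emph{Summation.} By \eqref{eq:t}, the left-hand sides of all the vehicles sum to at least $N+1$. Over the active vehicles,
$$\sum\Delta_ic_i=\frac\pi2,\qquad\sum\Delta_i=2,\qquad\sum\frac{\Delta_i}{c_i}\le\int_{-1}^1\frac{dy}{\sqrt{1-y^2}}=\pi ,$$
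the last by Jensen's inequality. This proves \eqref{eq:thm2}. Since $3\sqrt3\pi/8>2$, the right-hand side of \eqref{eq:thm2} is at most $\frac{3\sqrt3\pi}8(\Gamma+3)^3$, which gives the last claim. \hfill$\square$

\section{Achieving the optimal growth with PD controllers}\label{sec:pos}

In each of the following designs, a \emph{head} made of the vehicles $0,\dots,n$ is coupled in both directions. Every vehicle in the remaining \emph{tail} reacts only to the spacing error in front of it.

\subsection{Designs matching the lower bounds}

We first give a condition under which a good static matrix $K_0$ yields a stabilizing controller with nearly the same gain.
\vspace{2mm}

\noindent\textbf{Proposition 2:} \emph{Let $K_0$ be a real $(N+1)\times N$ matrix, let $w$ be real with $K_0^Tw=0$, and let $\sigma>0$. Assume that}
\begin{itemize}
\item[(i)] \emph{$\Vert K_0^Tf\Vert\ge\sigma\Vert f\Vert$ for all real $f$ with $f^T\one=0$;}
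\item[(ii)] \emph{$W(z)=\sum_iw_iz^i$ has no zero in $\{|z|<1\}\cup\{1\}$.}
\end{itemize}
\emph{Then $K(s)=(1+\tau s)K_0$ is stabilizing for all large $\tau$, and $\limsup_{\tau\to\infty}\gamma\le1/\sigma$.}
\vspace{2mm}

\noindent\emph{Proof:} By (i), $K_0$ has rank $N$. Let $\mathrm{Re}\,s\ge0$ and $z=1/(1+hs)$, so that $|z|<1$ or $z=1$. The kernel of $B(s)$ is spanned by $(1,z,\dots,z^N)$. This vector is not in the range of $K_0$, because $W(z)\ne0$. Hence $A(s)=B(s)K_0$ is invertible. The same argument with $z=0$ shows that $JK_0$ is invertible. As $A(s)=DK_0-hsJK_0$, there is a constant $C$, independent of $s$ and $\tau$, with $\Vert A(s)^{-1}\Vert\le C/(1+|s|)$ on the closed right half plane. There we have
$$s^2I-BK=-(1+\tau s)A\,(I-E),\qquad E=\frac{s^2}{1+\tau s}A^{-1},\qquad\Vert E\Vert\le\frac C\tau .$$
For large $\tau$ this matrix is thus invertible, and so is its leading coefficient $I+\tau hJK_0$. This proves stability.

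Furthermore $G=-(1+\tau s)^{-1}(I-E)^{-1}H$, where $H=A^{-1}B$ is bounded and continuous on the imaginary axis and does not depend on $\tau$. The factor $|1+j\tau\omega|^{-1}$ is at most $1$ and tends to $0$ uniformly outside any neighborhood of $\omega=0$. Therefore $\gamma\to\Vert H(0)\Vert=\Vert G(0)\Vert$.

Finally, let $d$ be real and $e=G(0)d$. By (i), $K_0^T$ maps $\one^\perp$ onto $\mathbb R^N$, so $e=K_0^Tf$ for some $f\perp\one$ with $\Vert f\Vert\le\Vert e\Vert/\sigma$. Multiplying \eqref{eq:static} by $f^T$ gives $\Vert e\Vert^2=-f^Td$. Hence $\Vert G(0)\Vert\le1/\sigma$. \hfill$\square$
\vspace{2mm}

\noindent\textbf{Theorem 3:} \emph{For every $h>0$ and $\kappa>0$,}
\begin{itemize}
\item[(a)] \emph{$\kappa\gamma_1^*(N)\le\frac2{\sqrt3}(N/\pi)^{1/3}+1$ for all $N\ge2$;}
\item[(b)] \emph{$\kappa\gamma_r^*(N)\le30\,(N/r)^{1/3}$ for all $1\le r\le N$.}
\end{itemize}
\emph{Both bounds are met by PD controllers $(1+\tau s)K_0$, where $\tau$ may depend on $N,r,h,\kappa$.}
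\vspace{2mm}

\noindent\emph{Proof:} We apply Proposition 2. Multiplying $K_0$ by $\kappa$ multiplies $\sigma$ by $\kappa$, so we may take $\kappa=1$.

(a) Let $m=\lceil(\pi^2(N+2))^{1/3}\rceil$, which satisfies $4\le m\le N+2$. Put $n=m-2$ and $\theta=\pi/m$. Take $w_i=\sin((i+1)\theta)$ for $i\le n$, and $w_i=0$ for $i>n$. The nonzero entries of $K_0$ are
$$K_{ll}=\frac12\sqrt{\frac{w_{l-1}}{w_l}},\quad K_{l-1,l}=-\frac12\sqrt{\frac{w_l}{w_{l-1}}}\quad(1\le l\le n),\qquad K_{ll}=1\quad(l>n).$$
Then $K_0^Tw=0$. The sine recurrence gives $(1-2z\cos\theta+z^2)W(z)=(1+z^m)\sin\theta$, so (ii) holds.

The same recurrence gives $K_0K_0^T=S\oplus I_{N-n}$, where $S$ is tridiagonal of size $n+1$, with $\frac12\cos\theta$ on the diagonal and $-\frac14$ next to it. The eigenvalues of $S$ are $\frac12(\cos\theta-\cos l\theta)$ for $l=1,\dots,n+1$. Hence $\Vert K_0\Vert\le1$. Let
$$\lambda=\tfrac12(\cos\theta-\cos2\theta)<\sin^2\theta,\qquad Q=K_0K_0^T-\lambda I .$$
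The matrix $Q$ has exactly one negative eigenvalue. Define
$$v_i=-\frac{1-\cos(2(i+1)\theta)}{\sin^2\theta}\quad(i\le n),\qquad v_i=\frac1{1-\lambda}\quad(i>n).$$
The first expression vanishes at $i=-1$ and at $i=n+1$, and $S-\lambda I$ has diagonal $\frac12\cos2\theta$. It follows that $Qv=\one$. Moreover
$$v^TQv=\one^Tv=-\frac m{\sin^2\theta}+\frac{N-n}{1-\lambda}<0,$$
because $m(1-\lambda)/\sin^2\theta>m^3/\pi^2-m\ge N-n$.

Now let $f\perp\one$, so that $f^TQv=0$. If $f^TQf$ were negative, then $Q$ would be negative definite on the plane spanned by $f$ and $v$, which is impossible. Thus (i) holds with $\sigma^2=\lambda$.

It remains to estimate $\lambda$. We have $\lambda=\sin\frac{3\theta}2\sin\frac\theta2\ge\frac34\theta^2(1-\frac5{12}\theta^2)$ and $\theta\le\pi/4$. Using $(1-x)^{-1/2}\le1+\frac23x$ on $[0,0.3]$, and then $m\le(\pi^2N)^{1/3}+2$, we get
$$\frac1\sigma\le\frac{2m}{\sqrt3\,\pi}+0.26<\frac2{\sqrt3}\Big(\frac N\pi\Big)^{1/3}+1 .$$

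(b) Let $n=\lceil(Nr^2)^{1/3}\rceil$, so that $r\le n\le N$. Let $R\ge r/2$ be the largest odd integer not exceeding $r$. We use an integrated Fej\'er-type kernel,
$$P(x)=\int_0^x\frac{\sin^2(R\arcsin t)}{2Rt^2}\,dt .$$
Since $\sin(R\arcsin t)$ is an odd polynomial of degree $R$, we have $P(x)=x\,g(x^2)$ with $g$ a polynomial of degree $R-1$. On $(0,1]$ the integrand lies between $0$ and $\frac12\min(R,1/(Rt^2))$, and for $t\le1/R$ it is at least $2R/\pi^2$. Hence
$$\tfrac2{\pi^2}\min(Rx,1)\le P(x)\le1\qquad\text{on }[0,1].$$
Take
$$K_0=\Big(-\tfrac12D_n^T\,g\big(\tfrac14D_nD_n^T\big)\Big)\oplus I_{N-n}.$$
This matrix has range $r$. The singular values of $D_n/2$ are $\sin\frac{l\pi}{2n+2}\in[\frac1{n+1},1]$ for $l=1,\dots,n$, and those of the first block are their images under $P$. So the $N$ singular values of $K_0$ lie in $[\sigma_0,1]$, with $\sigma_0=r/(\pi^2(n+1))$. The vector $w$ equals $1$ on the head and $0$ on the tail. Thus $W(z)=1+z+\dots+z^n$, which satisfies (ii).

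For $f\perp\one$, write $f=cw+f'$ with $f'\perp w$. Then $\Vert f'\Vert\le\Vert K_0^Tf\Vert/\sigma_0$. Also $(n+1)c=-\sum_{i>n}f_i$, so that
$$\Vert cw\Vert^2\le\frac N{n+1}\sum_{i>n}f_i^2\le\frac N{n+1}\Vert K_0^Tf\Vert^2.$$
As $(Nr^2)^{1/3}\le n+1\le3(Nr^2)^{1/3}$, condition (i) holds with
$$\sigma^{-2}=\sigma_0^{-2}+\frac N{n+1}\le(9\pi^4+1)(N/r)^{2/3}<900\,(N/r)^{2/3}.$$
This proves (b). \hfill$\square$
\vspace{2mm}

Theorems 2 and 3(a) give \eqref{eq:main}. Theorems 1 and 3(b) show that $\kappa\gamma_r^*(N)$ has order $(N/r)^{1/3}$, with absolute constants.

\subsection{A design with all coefficients bounded}

Theorem 3 puts no limit on the derivative gain. We now show that the order $N^{1/3}$ does not rely on this freedom. It suffices to take a predecessor-following PD controller and to add one proportional term on the first $n$ vehicles. With $\rho=1+1/n$ and the convention $e_0=0$, let
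\begin{equation}\label{eq:pd}
u_i=\begin{cases}k(e_i+h\dot e_i)-k\rho^{-2}e_{i+1},&0\le i<n,\\ k(e_i+h\dot e_i),&n\le i\le N.\end{cases}
\end{equation}
The slight asymmetry $\rho>1$ damps the modes of the head, in the spirit of the mistuning of \cite{BMH}.
\vspace{2mm}

\noindent\textbf{Theorem 4:} \emph{Let $kh^2>2$. For all $1\le n\le N$, the controller \eqref{eq:pd} is stabilizing and
$$\max(\gamma,\gamma_a)\le C\big(n+\sqrt{N/n}\big),$$
where $C$ depends only on $k$ and $h$. With $n=\lceil N^{1/3}\rceil$, both gains are $O(N^{1/3})$.}
\vspace{2mm}

\noindent\emph{Proof:} The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $k$ and $h$. In frequency estimates we take $s=j\omega$ with $\omega>0$, which suffices by symmetry and continuity. We normalize $\Vert d\Vert=1$ and write $\hat\omega=\min(\omega,1)$.

\emph{The head.} The variables $e^H=(e_1,\dots,e_n)$ and $a^H=(a_0,\dots,a_n)$ are not influenced by the tail. We symmetrize their equations by the usual diagonal scaling,
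$$\tilde e_l=\rho^{-l}e_l,\qquad\tilde a_i=\rho^{-i-1}a_i,\qquad\tilde d_i=\rho^{-i-1}d_i .$$
All these factors lie in $[\frac14,1]$. Put $\zeta=\rho(1+hs)$, $k'=k/\rho^2$ and $\tilde B=D_n-(\zeta-1)J_n$. Then \eqref{eq:plant} and \eqref{eq:pd} become $s^2\tilde e=\tilde B\tilde a$ and $\tilde a=\tilde d-k'\tilde B^T\tilde e$, where the transpose involves no conjugation. Thus
\begin{equation}\label{eq:head}
\tilde e=M^{-1}\tilde B\tilde d,\qquad\tilde a=\tilde d-k'\tilde B^TM^{-1}\tilde B\tilde d,
\end{equation}
with
$$M=s^2I+k'\tilde B\tilde B^T=\big(s^2+k'(\zeta-1)^2\big)I+k'\zeta D_nD_n^T .$$
An orthonormal eigenbasis of $D_nD_n^T$ diagonalizes $M$. With $\epsilon=1/n$, each eigenvalue $\mu\in(0,4)$ of $D_nD_n^T$ gives the eigenvalue
$$\chi_\mu(s)=(1+kh^2)s^2+k'\rho h(2\epsilon+\mu)s+k'(\epsilon^2+\rho\mu).$$
These quadratics have positive coefficients, so the head is stable.

Let $\nu=\epsilon+\sqrt\mu\le3$. For a small constant $c_1=c_1(k,h)>0$, we have $|\mathrm{Re}\,\chi_\mu(j\omega)|\gtrsim(\nu+\omega)^2$ whenever $\omega\notin[c_1\nu,\nu/c_1]$. Inside that interval we have $\mathrm{Im}\,\chi_\mu(j\omega)\gtrsim\epsilon\omega$ and $\nu+\omega\lesssim\omega\lesssim\hat\omega$. At all frequencies, therefore,
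$$\frac{(\nu+\omega)^2}{|\chi_\mu(j\omega)|}\lesssim1+n\hat\omega,\qquad\frac{\nu+\omega}{|\chi_\mu(j\omega)|}\lesssim\frac{1+n\omega}{\epsilon+\omega}=n .$$
The matrix $\Lambda=(\epsilon+\omega)I+(D_nD_n^T)^{1/2}$ is diagonal in the same basis, with eigenvalues $\nu+\omega$. It satisfies $\Vert\Lambda^{-1}\tilde B\Vert\le1+|\zeta-1|/(\epsilon+\omega)\lesssim1$. Writing $\tilde B=\Lambda(\Lambda^{-1}\tilde B)$ in \eqref{eq:head} gives
\begin{equation}\label{eq:headb}
\Vert e^H\Vert\lesssim n,\qquad\Vert a^H\Vert\lesssim1+n\hat\omega .
\end{equation}

\emph{The last vehicle of the head.} For $\omega\ge1/n$, \eqref{eq:headb} gives $|a_n|\lesssim n\hat\omega$. For $\omega\le1/n$, it gives $\Vert a^H\Vert\lesssim1$ and $\Vert D_na^H\Vert=\Vert s^2e^H+hsJ_na^H\Vert\lesssim1/n$. In that case
$$|a_n|\le\min_{i\le n}|a_i|+\sqrt n\,\Vert D_na^H\Vert\lesssim n^{-1/2}.$$
At all frequencies we thus have
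\begin{equation}\label{eq:an}
|a_n|\,\min\big(\sqrt N,1/\hat\omega\big)\lesssim n+\sqrt{N/n}.
\end{equation}

\emph{The tail.} This part uses the same cancellation as Theorem 1 of \cite{FS}. Let $L=1/(s^2+k(1+hs)^2)$ and $T=k(1+hs)L$, which are stable. For $i>n$,
$$a_i=Ta_{i-1}+s^2Ld_i,\qquad e_i=L\big(a_{i-1}-(1+hs)d_i\big).$$
We have $|L|\lesssim1/(1+\omega^2)$, so $|s^2L|\lesssim\hat\omega^2$. Moreover
$$\frac1{|T|^2}=\Big|1+jh\omega-\frac{\omega^2}{k(1+jh\omega)}\Big|^2\ge1+\Big(h^2-\frac2k\Big)\omega^2,$$
so $1-|T|\gtrsim\hat\omega^2$. Solving the recursion, and using Young's convolution inequality and then \eqref{eq:an},
$$\Vert(a_n,\dots,a_N)\Vert\le|a_n|\Big(\sum_{i=0}^{N-n}|T|^{2i}\Big)^{1/2}+\frac{|s^2L|}{1-|T|}\lesssim n+\sqrt{N/n}.$$
Since $L$ and $(1+hs)L$ are bounded, the same estimate holds for $(e_{n+1},\dots,e_N)$. Together with \eqref{eq:headb}, this proves the theorem. \hfill$\square$

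\section{Example}\label{sec:ex}

The table gives values of $\kappa\gamma$ computed from the formulas above; no simulation is involved. The lower bound is the better of \eqref{eq:thm1} and \eqref{eq:thm2}, rounded down. The achieved value is $1/\sigma$ from the proof of Theorem 3(a), rounded up.

\begin{center}
\begin{tabular}{l|ccc}
$N$ & $10^2$ & $10^3$ & $10^4$\\ \hline
lower bound when $u_0=0$ & 10 & 31.6 & 100\\
lower bound for all controllers \eqref{eq:ctrl} of range 1 & 2.8 & 6.5 & 14.7\\
achieved by Theorem 3(a), for large $\tau$ & 4.2 & 8.2 & 17.3\\
number of vehicles in the head & 10 & 21 & 46
\end{tabular}
\end{center}

For $N=1000$, bidirectional coupling among the first 21 vehicles thus lowers the gain by a factor of almost four, compared with any controller \eqref{eq:ctrl} that has the same DC gain and $u_0=0$.

\section{Conclusion}

Spacing-error feedback with bounded DC gain was known to miss $(L_2,\ell_2)$ string stability under predecessor following, because of the disturbance on the leader. We have shown that for linear time-invariant controllers of fixed range, the role of the leader can be shared among many vehicles but cannot be removed. Sharing it optimally improves the growth from $\sqrt N$ to $N^{1/3}$. For nearest-neighbor coupling, weights following one arch of a sine give the optimal gain up to an additive constant.

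Three points remain open. We have not determined the optimal constant for $r\ge2$. We do not know whether the constant in \eqref{eq:main} can be reached with derivative gains bounded uniformly in $N$, since Theorem 4 matches only the exponent. Finally, our lower bounds use a fixed vector $w$, so they do not cover nonlinear controllers that would move the leading role in response to the disturbances.

\end{document}
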